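# Private Non-convex Optimization at the Rate of Gradient Descent by Reweighting a Few Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private federated methods for smooth non-convex problems are slow when client gradients are unbounded. With $n$ clients and local privacy, the gradient norm decays as $n^{-1/4}$, and no protocol can do better. We show that this barrier disappears if the output may be stationary for an objective in which a few clients are reweighted. Our polynomial-time method, ReNormEC, combines error feedback with a smoothed normalization that is learned privately. After $K$ iterations it reaches gradient norm $\tilde O(\sqrt{L\Delta/K})$, the rate of non-private gradient descent, and the weights change by $\tilde O(d^{3/2}\sqrt n/\epsilon+Kd^3/\epsilon^2)$ in total. In particular, the output is $\tilde O(d^{3/2}\sqrt{L\Delta}/(\epsilon\sqrt n))$-stationary for the average loss of some 99% of the clients. No bound on gradients or on their dissimilarity is assumed. A scalar variant bounds the gradient of the original objective, with an error that depends on gradient dissimilarity only at the returned point.

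## 1 Introduction

A private federated method must limit the influence of each client, usually by clipping or normalizing its updates (Abadi et al., 2016; Bu et al., 2023; Yang et al., 2022). When clients disagree, this biases the average gradient. Most analyses avoid the problem by assuming bounded gradients or bounded heterogeneity.

Shulgin et al. (2025a) removed these assumptions with α-NormEC, which combines smoothed normalization with the error feedback mechanism EF21 (Richtárik et al., 2021). Let $\rho\approx\sqrt{d/(n\epsilon^2)}$ be the error of one locally private average of unit vectors. Their bound on the gradient norm is of order $\sqrt\rho+R_0$, where $R_0$ is the distance from the initial memory vectors to the initial gradients. Making $R_0$ small requires a data-dependent initialization whose exact average is given to the server. Even then, the square root remains.

The square root cannot be removed from a guarantee of this form (Proposition 1). The obstruction is a small group of clients with large gradients, whose influence privacy is meant to hide. We therefore ask a question modelled on backward error analysis: *by how much must the clients' weights be changed to make the private output stationary?*

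A clipped sum is already a reweighted sum, but this does not answer the question. Its weights change with the iterate, so no objective has to decrease. Dropping each clipped client for good restores descent, but it costs about $n\rho$ clients per iteration. That allows $1/\rho$ iterations and gives $\sqrt\rho$ again. We reduce the cost to about $n\rho^2$ clients per iteration, up to factors in $d$.

### 1.1 Contributions

**• The rate of gradient descent under privacy.** Theorem 1 gives gradient norm $\tilde O(\sqrt{L\Delta/K})$ for a reweighted objective. Changing an $\eta$ fraction of the total weight yields $\tilde O(d\rho\sqrt{L\Delta/\eta})$, which is linear in $\rho$. For constant $\eta$, the rate in $n$ is $n^{-1/2}$ under local privacy and $n^{-1}$ with a trusted aggregator.

**• A guarantee for a subset of the clients.** Under local privacy, the same rate in $n$ holds for the plain average loss of all but an $\eta$ fraction of the clients (Corollary 2). Ignoring 1% of the clients thus doubles the exponent.

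**• Dissimilarity matters only at the output.** Theorem 2 has no extra factor of $d$ and bounds $\|\nabla f(\hat x)\|$ itself. It recovers the rate $\rho^{1/2}$ with no initialization term, and the rate $\rho^{2/3}$ with a dissimilarity bound at a single point.

**• Lazy tracking of large gradients.** The sum of the gradients of any $n2^{-j}$ clients moves slowly, so it needs to be measured only every $2^j$ iterations. We combine this observation with a learned normalization whose noise can be absorbed into the weights.

## 2 Related Work

**Private methods with error feedback.** Clip21 (Khirirat et al., 2023) removes clipping bias in the non-private setting. After α-NormEC, Islamov et al. (2025) treated stochastic gradients and obtained gradient norm $\tilde O(\rho^{1/3})$. Shulgin et al. (2025b) added local steps and partial participation. These bounds depend on the initial gradients or on the initialization.

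**Private variance reduction.** For bounded gradients, privatizing gradient differences gives $\rho^{2/3}$, with $\rho$ the averaging error of the trust model (Arora et al., 2023; Murata and Suzuki, 2023; Lowy et al., 2023). Lowy et al. (2024) improve this in low dimension, using a trusted curator and an exponential-time warm start. We know of no earlier polynomial-time guarantee that is linear in $\rho$ for general smooth non-convex losses, under exact or reweighted stationarity.

**Guarantees up to a few records.** Such benchmarks appear in instance-optimal private estimation (Asi and Duchi, 2020; Huang et al., 2021) and in private linear programming (Kaplan et al., 2025; Ene et al., 2025). Su and Vaidya (2016) use reweighted objectives in fault-tolerant convex optimization.

**Tools we build on.** Our normalization is a private version of the scatter iteration of Maronna (1976), in the spirit of private preconditioning (Kamath et al., 2019) and repeated halving (Cohen et al., 2015). Its scalar form is related to quantile clipping (Andrew et al., 2021). Charging each client only for what it sends is due to Feldman and Zrnic (2021). Dyadic schedules come from continual counting (Dwork et al., 2010), and reuse of stale gradients from LAG (Chen et al., 2018). Our step is a common descent direction in the sense of Fliege and Svaiter (2000).

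## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and the operator norm. For $A\succ0$, let $\|\theta\|_A=\|A^{1/2}\theta\|$ and $s_A(v)=\|A^{-1/2}v\|$. The sum of the $\lfloor k\rfloor$ largest of the numbers $a_1,\dots,a_n$ is $\mathrm{top}_k\,a_i$. The failure probability is $p\in(0,1)$, and $\tilde O$ hides powers of $\log(nd/p)$. Informal statements also omit $\log(1/\delta)$.

### 3.2 Problem Formulation

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, with $n\ge2$, starting from a public point $x^0$. Define

$$\Delta_k=\frac1n\sup\Big\{\sum_{i=1}^n\big(f_i(x^0)-f_i(y_i)\big):\ \text{at least } n-k \text{ of the points } y_i \text{ coincide}\Big\}.$$

This is the initial gap when $k$ clients may use models of their own. Thus $\Delta_0=f(x^0)-\inf f$, and $\Delta_k\le f(x^0)$ for non-negative losses.

**Assumption 1.** Each $f_i$ is $L$-smooth and bounded below.

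Shulgin et al. (2025a) need only $f$ to be bounded below, while Shulgin et al. (2025b) also bound each $f_i$. We use the latter condition because dropping a client could otherwise make the objective unbounded.

### 3.3 Private Queries

Fix $\epsilon\in(0,1]$, $\delta\in(0,1/e]$ and $\sigma=4\sqrt{\ln(1/\delta)}/\epsilon$. We require the whole transcript to be $(\epsilon,\delta)$-differentially private (DP) under replacement of one client's loss.

In the **local model**, every client adds $\mathcal N(0,\sigma^2I)$ noise to every message, including zero messages. In the **aggregator model**, a trusted party adds this noise once to each sum and reveals only the result. The noise in a sum has standard deviation $\nu=\sigma\sqrt n$ in the first case and $\nu=\sigma$ in the second. Put $\rho=\nu\sqrt d/n$.

For a tolerance $\tau\in(0,1]$, we use the constants

$$H=1+\lceil\log_2n\rceil,\qquad R=16+\lceil\log_2(dn^6)\rceil,\qquad \chi=2\sqrt d+\sqrt{2\ln(5n^2H^2R/p)},$$

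$$\mu=\chi\nu,\qquad \Gamma=384\,dRH/\tau,\qquad m=\sqrt R\,\Gamma\mu=\tilde O(nd\rho/\tau).$$

To **query** $\sum_iy_i$ **with precision** $\pi$, client $i$ sends $(\mu/\pi)y_i$, and the server multiplies the noisy sum by $\pi/\mu$. Here $y_i$ is a vector or a symmetric matrix, and matrix answers are symmetrized. The error is $\pi Z/\chi$ with $Z$ standard Gaussian, so its norm is at most $\pi$ with high probability.

Client $i$ **pays** $(\mu/\pi)^2\|y_i\|_F^2$ for the query. If a message would take its total payment above 1, it sends zero instead.

**Lemma 1.** Any adaptive sequence of such queries is $(\epsilon,\delta)$-DP, provided that each $y_i$ depends only on $f_i$ and the transcript so far.

### 3.4 Limitations of Exact Stationarity

The next bound is a two-point argument of a standard type (Duchi et al., 2018; Joseph et al., 2019). It shows what reweighting has to overcome.

**Proposition 1.** Let $d=1$, $n\epsilon^2\ge1$ and $\delta\le\epsilon/\sqrt n$, with $n$ larger than an absolute constant. For every locally $(\epsilon,\delta)$-DP protocol, there are non-negative convex $L$-smooth losses with $f(x^0)\le\Delta$ on which, with probability at least $0.3$, the output $\hat x$ satisfies

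$$\Big|\frac1n\sum_iw_if_i'(\hat x)\Big|\ge\frac{\sqrt{L\Delta}}{60\,(n\epsilon^2)^{1/4}}\qquad\text{for all } w \text{ with } \|w-\mathbf 1\|_1\le\frac{\sqrt n}{800\,\epsilon}.$$

## 4 Learned Smoothed Normalization

We replace the scalar parameter of smoothed normalization by a matrix:

$$\mathrm{Norm}_A(v)=\frac{A^{-1/2}v}{1+s_A(v)}.$$

For $A=\alpha^2I$ this is $v/(\alpha+\|v\|)$. The matrix must be large enough to contain most of the clients' vectors $v_i$. It must also be small enough that noise of its shape can be written as a reweighting of those vectors.

---

**Algorithm 1.** Learning the normalization

*Fit$(U,Q,r)$.* Set $\hat A_0=2^Rr^2I$. For $\ell=0,\dots,R-1$:

1. Query $\sum_{i\in U}u_iu_i^\top$, where $u_i=\mathrm{Norm}_{\hat A_\ell}(v_i)$, with precision $Q/(16dR)$. Call the answer $\hat M$.
2. Set $\hat A_{\ell+1}=\frac12\hat A_\ell+\frac{8d}{Q}\hat A_\ell^{1/2}\hat M\hat A_\ell^{1/2}+r^2I$.

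Return $4\hat A_R$.

*Cover$(S,q,r)$.* Set $h=\max\{1,\lceil\log_2(n/q)\rceil\}$ and $U_h=S$. For $\ell=h,\dots,1$:

1. Set $B_\ell=\mathrm{Fit}(U_\ell,2^\ell q,r)$.
2. Set $U_{\ell-1}=\{i\in U_\ell:s_{B_\ell}(v_i)>1\}$.

Return $A=\sum_{\ell=1}^hB_\ell$.

---

Sets of clients are never revealed. Each client determines its own membership and contributes zero when it is not a member.

**Lemma 2.** Let $1\le q\le n$ and $\|v_i\|\le2n^3r$ for all $i$, and suppose that every query meets its precision. Then Cover returns $A\succeq r^2I$ with the following properties.

1. At most $q$ clients of $S$ have $s_A(v_i)>1$.
2. There are numbers $0\le b_i\le\frac{\tau}{2H(1+s_A(v_i))}$ with $\sum_ib_i\le q/2$ such that
$$\frac q\Gamma\|\theta\|_A\le\sum_ib_i|\langle v_i,\theta\rangle|+qr\|\theta\|\qquad\text{for all }\theta\in\mathbb R^d.$$
3. Each client pays at most $m^2/q^2$, and all clients together pay at most $m^2/q$.

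## 5 ReNormEC in the DP Setting

Given $K$ and a step size $\gamma$, put $\beta=L\gamma$. Level $j$ has size $q_j=n2^{-j}$ and radius $r_j=2^j\beta$. Let $J$ be the largest integer with $q_J\ge4m$, and let $j_0$ be the largest integer $j\le J$ with $q_j\ge8Km^2/n$.

Each client holds a private weight $w_i$, initially 1, and works with $v_i=w_i\nabla f_i(x^t)$. Its **meter** records its payments in steps 1 and 2 below.

---

**Algorithm 2.** ReNormEC

For $t=0,\dots,K-1$:

1. **Reweight.** If $2^J$ divides $t$:
   - Every client whose meter exceeds $1/4$ sets $w_i=0$.
   - Set $S_J=[n]$ and $A_J=\mathrm{Cover}(S_J,q_J,r_J)$.
   - Every client divides $w_i$, and hence $v_i$, by $\max\{1,s_{A_J}(v_i)\}$.

2. **Measure the tails.** For $j=J-1,\dots,j_0$, if $2^j$ divides $t$:
   - Set $A_j=\mathrm{Cover}(S_{j+1},q_j,r_j)$ and $S_j=\{i\in S_{j+1}:s_{A_j}(v_i)\le1\}$.
   - Query $\sum_{i\in S_{j+1}\setminus S_j}A_{j+1}^{-1/2}v_i$ with precision $q_{j+1}/\Gamma$. Let $G_j$ be $A_{j+1}^{1/2}$ times the answer.

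3. **Track the bulk.**
   - If $2^{j_0}$ divides $t$, query $\sum_{i\in S_{j_0}}A_{j_0}^{-1/2}v_i$ with precision $q_{j_0}/\Gamma$. Let $G$ be $A_{j_0}^{1/2}$ times the answer.
   - Otherwise, query $\sum_{i\in S_{j_0}}(v_i^t-v_i^{t-1})/\beta$ with precision $n2^{-j_0/2}$. Add $\beta$ times the answer to $G$.

4. **Move or stop.** Put
$$\hat g=G+\sum_{j=j_0}^{J-1}G_j,\qquad \psi(\theta)=\sum_{j=j_0}^J\frac{q_j}{\Gamma}\|\theta\|_{A_j}.$$
Let $\theta^t$ maximize $\langle\hat g,\theta\rangle-\psi(\theta)$ over $\|\theta\|\le1$. If the maximum is at most $2Hn\beta$, return $\hat x=x^t$. Otherwise set $x^{t+1}=x^t-\gamma\theta^t$.

---

If a matrix fails to be positive definite, or the loop ends, the server returns the current iterate. The second case of step 3 is the EF21 update with the previous gradient as memory. Step 4 is a second-order cone program, and it reduces to server normalization when $\psi=0$. The method runs in polynomial time in the real-arithmetic model.

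**Theorem 1 (Reweighted stationarity).** Let Assumption 1 hold, and suppose that

$$k:=\big\lceil100H\,(m+Km^2/n)\big\rceil\le n.$$

Let $\Delta>0$ satisfy $\Delta\ge\Delta_k$, and set $\gamma=\sqrt{2\Delta/(HLK)}$. Then Algorithm 2 is $(\epsilon,\delta)$-DP and makes $\tilde O(K)$ queries. With probability at least $1-p$, there is $w\in[0,1+\tau]^n$ such that

$$\|w-\mathbf 1\|_1\le k\qquad\text{and}\qquad\Big\|\frac1n\sum_{i=1}^nw_i\nabla f_i(\hat x)\Big\|\le10\sqrt{\frac{HL\Delta}{K}}.$$

The noise level enters only through $k$. In the local model with $\tau=1$, each further iteration adds $\tilde O(d^3\log(1/\delta)/\epsilon^2)$ to $k$, however large $n$ is. The vector $w$ certifies the output and is never released.

**Corollary 1 (Utility guarantee).** Let $400Hm/n\le\eta\le1$, $\Delta\ge\Delta_{\eta n}$ and $K=\lfloor\eta n^2/(400Hm^2)\rfloor$. Then $k\le\eta n$, and the bound of Theorem 1 is at most

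$$300H\,\frac mn\sqrt{\frac{L\Delta}{\eta}}=\tilde O\Big(\frac{d\rho}{\tau}\sqrt{\frac{L\Delta}{\eta}}\Big).$$

For $\tau=1$ and fixed $d$, this starts at the rate $\sqrt\rho$ of Proposition 1 when $\eta$ is smallest, and it reaches $\rho$ when $\eta$ is constant.

**Corollary 2 (Ignoring a few clients).** In the local model, take $\tau=\eta/2$, and suppose that $800Hm/n\le\eta\le1$ and $\Delta\ge\Delta_{\eta n}$. With a suitable $K$ and probability at least $1-p$, there is a set $S$ of at least $(1-\eta)n$ clients such that

$$\Big\|\frac1n\sum_{i\in S}\nabla f_i(\hat x)\Big\|=\tilde O\bigg(\sqrt{\frac{L\Delta\,d^3\log(1/\delta)}{\eta^3\,n\epsilon^2}}\bigg).$$

**Scalar normalization.** The extra factor $d$ comes from learning a matrix. Because of it, Corollary 1 improves on $\sqrt\rho$ only when $\rho\ll\eta/d^2$. The *scalar variant* avoids this factor. It runs Algorithm 1 in dimension one on the numbers $\|v_i\|$ and uses the result times $I$. It takes $\Gamma=384RH$, so that $m=\sqrt R\,\Gamma\mu=\tilde O(n\rho)$.

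**Theorem 2 (Original objective).** Let Assumption 1 hold, and choose $\eta,\Delta,K$ as in Corollary 1 with this value of $m$. Choose $\gamma$ as in Theorem 1. The scalar variant is $(\epsilon,\delta)$-DP, and with probability at least $1-p$,

$$\|\nabla f(\hat x)\|\le\tilde O\Big(\rho\sqrt{L\Delta/\eta}\Big)+\frac1n\,\mathrm{top}_{\eta n}\|\nabla f_i(\hat x)\|.$$

**Corollary 3.** On the same event, the following hold whenever the stated $\eta$ is admissible.

1. For $\eta=400Hm/n$, we have $\|\nabla f(\hat x)\|=\tilde O(\sqrt{L\Delta\rho})$.
2. If $\max_i\|\nabla f_i(\hat x)-\nabla f(\hat x)\|\le\zeta$ and $\eta=(\rho\sqrt{L\Delta}/\zeta)^{2/3}\le1/2$, then $\|\nabla f(\hat x)\|=\tilde O((L\Delta\zeta\rho^2)^{1/3})$.
3. If $\frac1n\sum_i\|\nabla f_i(\hat x)\|^2\le B^2\|\nabla f(\hat x)\|^2$ and $\eta=1/(4B^2)$, then $\|\nabla f(\hat x)\|=\tilde O(B\rho\sqrt{L\Delta})$.

**Comparison with earlier methods.** Item 1 has the exponent of α-NormEC and needs no special initialization. Item 2 has the exponent of private variance reduction. Items 2 and 3 place no dissimilarity condition on any point other than the output.

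**Proof outline.** Level $j$ holds at most $n2^{-j}$ clients, and their gradients drift by at most $2^j\beta$ between measurements. Every level therefore contributes error $n\beta$, which is of the same order as the discretization error of gradient descent. The remaining error is noise, bounded in each direction by the public function $\psi$. If some direction beats $\psi$, the weighted objective decreases. If none does, Lemma 2 turns $\psi$ into a change of weights.

Clients are dropped or scaled down only once every $2^J\approx n/m$ iterations, about $m$ at a time on average. This gives the cost of $m^2/n$ clients per iteration.

## 6 Conclusion

The $n^{-1/4}$ barrier for locally private non-convex optimization is caused by a small fraction of the clients. Once their weights may change, a private method can follow the rate of gradient descent for a number of iterations proportional to $n$.

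We have not proved that the trade-off in Corollary 1 is optimal. Proposition 1 covers only total weight changes of order $\sqrt n/\epsilon$, and we have no lower bound that explains the extra factor $d$. The method also uses exact local gradients and full participation, and we have not tested it experimentally.

## A Basic Facts

If $Z$ is a $d\times d$ or $d\times1$ matrix of independent standard Gaussians, then (Davidson and Szarek, 2001)

$$\Pr\big(\|Z\|>2\sqrt d+u\big)\le e^{-u^2/2}\qquad(u\ge0).\tag{1}$$

For positive definite matrices,

$$|\langle v,\theta\rangle|\le s_A(v)\|\theta\|_A,\qquad\|\theta\|_{A+B}\le\|\theta\|_A+\|\theta\|_B.\tag{2}$$

Let $U$ be a set of at most $k$ clients. In the definition of $\Delta_k$, take $y_i=x^0-\nabla f_i(x^0)/L$ on $U$ and $y_i=x^0$ elsewhere. Smoothness then gives

$$\sum_{i\in U}\|\nabla f_i(x^0)\|^2\le2Ln\Delta_k.\tag{3}$$

## B Proof of Lemma 1

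Fix two losses for client $i$. Along any transcript, let $a_u$ be the difference between the two messages it would send in query $u$, before noise. Each $a_u$ is determined by the earlier transcript, and the cap on payments gives $\sum_u\|a_u\|^2\le4$.

Let $z_u\sim\mathcal N(0,\sigma^2I)$ be the noise added to this message, or to the sum in the aggregator model. Under the first loss, the log-likelihood ratio of the transcript is

$$\sigma^{-2}\sum_u\langle a_u,z_u\rangle+\tfrac12\sigma^{-2}\sum_u\|a_u\|^2.$$

For every $\lambda$, the process $\exp\big(\lambda\sum_u\langle a_u,z_u\rangle-\frac12\lambda^2\sigma^2\sum_u\|a_u\|^2\big)$ is a martingale. Hence $\Pr(\sum_u\langle a_u,z_u\rangle>y)\le e^{-y^2/(8\sigma^2)}$ for $y\ge0$. With probability at least $1-\delta$, the log-likelihood ratio is therefore at most

$$\frac{2\sqrt{2\ln(1/\delta)}}{\sigma}+\frac2{\sigma^2}\le\frac{\epsilon}{\sqrt2}+\frac\epsilon8<\epsilon.$$

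This implies $(\epsilon,\delta)$-DP. ∎

## C Proof of Proposition 1

Let $x^0=0$, $u=1/(200\epsilon\sqrt n)$, $a=\sqrt{\Delta/(Lu)}$ and $s\in\{-1,1\}$. Independently, each client has loss $\frac L2(x-sa)^2$ with probability $u$, and loss zero otherwise. Let $P_s$ be the law of the transcript, including the output and public randomness. Let $P_0$ be its law when all losses are zero.

**Step 1) The two signs are hard to distinguish.** Clients use independent private randomness, so the likelihood of a transcript factorizes over clients. Let $1+y_i$ be the likelihood ratio, with respect to $P_0$, when only client $i$ has the non-zero loss. Then

$$\mathrm{KL}(P_0\|P_s)=-\sum_i\mathbb E_0\ln(1+uy_i).$$

Let $\bar y_i$ be $y_i$ clipped to $[e^{-\epsilon}-1,e^\epsilon-1]$, so that $|\bar y_i|\le2\epsilon$. Privacy gives $\mathbb E_0y_i\ge-\delta$ and $\mathbb E_0|y_i-\bar y_i|\le2\delta$. On $[-1,\infty)$, the function $y\mapsto uy-\ln(1+uy)$ is $u$-Lipschitz and at most $u^2y^2$. Therefore

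$$\mathrm{KL}(P_0\|P_s)\le n(4u^2\epsilon^2+3u\delta)\le0.0151.$$

By Pinsker's inequality, each $P_s$ is within total variation distance $0.09$ of $P_0$. So for some $s$ we have $P_s(s\hat x\le0)\ge0.41$.

**Step 2) A wrong sign gives a large gradient.** By Chebyshev's inequality, the number of non-zero losses lies in $[un/2,2un]$ with probability at least $0.9$ for large $n$. Hence some fixed instance in this range has $s\hat x\le0$ with probability at least $0.3$.

This instance has $f(0)\le uLa^2=\Delta$. If $s\hat x\le0$ and $\|w-\mathbf 1\|_1\le un/4$, the weighted gradient has magnitude at least $uLa/4=\sqrt{L\Delta u}/4$. Substituting $u$ gives the claim. ∎

## D Proof of Lemma 2

We first analyze Fit.

**Lemma 3.** Let $|U|\le Q$ and $\|v_i\|\le2n^3r$, and suppose that every query meets its precision. Then Fit returns $B\succeq r^2I$, at most $Q/2$ clients of $U$ have $s_B(v_i)>1$, and for all $\theta$,

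$$\|\theta\|_B\le\frac{192dR}{Q}\sum_{i\in U}\frac{|\langle v_i,\theta\rangle|}{1+s_B(v_i)}+36r\|\theta\|.\tag{4}$$

Only clients in $U$ pay, and each pays at most $m^2/Q^2$.

*Proof.* Define

$$C(A)=\sum_{i\in U}\frac{v_iv_i^\top}{(1+s_A(v_i))^2},\qquad\Phi(A)=\frac12A+\frac{8d}QC(A)+r^2I.$$

Both maps are monotone in the positive semidefinite order. Since $s_{cA}=s_A/\sqrt c$, we have $C(cA)\preceq cC(A)$ and $\Phi(cA)\preceq c\Phi(A)$ for $c\ge1$. The reverse inequalities hold for $c\le1$.

Consider the noiseless sequence $A_0=\hat A_0$, $A_{\ell+1}=\Phi(A_\ell)$. We have $\frac{8d}QC(A_0)\preceq32dn^6r^2I$, so the choice of $R$ gives $A_1\preceq A_0$. By monotonicity, the whole sequence decreases.

The error in $\hat A_{\ell+1}$ lies between $\pm\hat A_\ell/(2R)$, and hence between $\pm\Phi(\hat A_\ell)/R$. By induction,

$$(1-1/R)^\ell A_\ell\preceq\hat A_\ell\preceq(1+1/R)^\ell A_\ell.$$

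Thus $r^2I\preceq A_R\preceq B\preceq12A_R$.

Next, $A_R\succeq\Phi(A_R)\succeq\frac{8d}QC(A_R)$, so

$$\sum_{i\in U}\Big(\frac{s_{A_R}(v_i)}{1+s_{A_R}(v_i)}\Big)^2=\mathrm{tr}\big(A_R^{-1}C(A_R)\big)\le\frac Q8.$$

A client with $s_B(v_i)>1$ also has $s_{A_R}(v_i)>1$, so it contributes more than $1/4$. There are at most $Q/2$ such clients.

To prove (4), unroll the recursion:

$$A_R=r^2I+\sum_{\ell=0}^{R-1}2^{-(R-1-\ell)}\Big(\frac{8d}QC(A_\ell)+r^2I\Big).$$

Since $A_{\ell+1}\succeq A_\ell/2$, we have $A_\ell\preceq2^{R-\ell}A_R$, and so $C(A_\ell)\preceq2^{R-\ell}C(A_R)$. It follows that $A_R\preceq\frac{16dR}QC(A_R)+3r^2I$. Using $C(A_R)\preceq C(B)$, we obtain

$$\|\theta\|_B^2\le\frac{192dR}Q\sum_{i\in U}\frac{\langle v_i,\theta\rangle^2}{(1+s_B(v_i))^2}+36r^2\|\theta\|^2.$$

By (2), $|\langle v_i,\theta\rangle|/(1+s_B(v_i))\le\|\theta\|_B$. Also $r\|\theta\|\le\|\theta\|_B$. Dividing by $\|\theta\|_B$ gives (4).

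Finally, $\|u_iu_i^\top\|_F\le1$, so a client pays at most $R(16dR\mu/Q)^2\le m^2/Q^2$. ∎

We now prove Lemma 2. We have $h\le H$ and $|U_h|\le2^hq$. By induction, Lemma 3 gives $|U_\ell|\le2^\ell q$ for all $\ell\ge0$. Since $A\succeq B_\ell$, we have $s_A\le s_{B_\ell}$. Every client in $S\setminus U_0$ therefore has $s_A(v_i)\le1$, which proves item 1.

For item 2, put

$$b_i=\frac\tau{2H}\sum_{\ell\ge1:\ i\in U_\ell}\frac{2^{-\ell}}{1+s_{B_\ell}(v_i)}.$$

The bound on $b_i$ follows from $s_A\le s_{B_\ell}$. Also $\sum_ib_i\le\frac\tau{2H}\sum_{\ell=1}^h2^{-\ell}|U_\ell|\le q/2$. Summing (4) over $\ell$ and using (2) gives

$$\|\theta\|_A\le\frac\Gamma q\sum_ib_i|\langle v_i,\theta\rangle|+36Hr\|\theta\|.$$

Since $36H\le\Gamma$, item 2 follows.

For item 3, one client pays at most $\sum_{\ell\ge1}m^2/(2^\ell q)^2\le m^2/q^2$. All clients together pay at most $\sum_{\ell\ge1}m^2/(2^\ell q)\le m^2/q$. ∎

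## E Proof of Theorem 1

Privacy follows from Lemma 1. The condition $k\le n$ gives $K\le n^2$ and $0\le j_0\le J\le\log_2n$, so there are at most $H$ levels. By their definitions,

$$4m\le q_J<8m,\qquad 8Km^2/n\le q_{j_0}\le8m+16Km^2/n.\tag{5}$$

We say that level $j$ is *refreshed* at time $t$ if $2^j$ divides $t$. There are at most $2K+H$ refreshes. The number of queries is at most $(2K+H)(HR+1)+K\le5KH^2R$, and their schedule is fixed in advance.

By (1) and a union bound, the following event has probability at least $1-p$:

- Every query other than an increment in step 3 meets its precision.
- At every iteration, the errors of the $\ell$ increments since the last refresh of level $j_0$ sum to a vector of norm at most $\sqrt\ell\,n2^{-j_0/2}$.

We work on this event and analyze the method without the cap on payments. Step 2 shows that the cap never acts.

Steps have length at most $\gamma$, and $2L\Delta=HK\beta^2$. So (3) gives, for all $i$ and $t$,

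$$\|\nabla f_i(x^t)\|\le(\sqrt{nHK}+K)\beta\le2n^3\beta.\tag{6}$$

Since $w_i\le1$ and $r_j\ge\beta$, Lemma 2 applies to every call of Cover.

Write $w_i^t$ and $v_i^t$ for the values after step 1 of iteration $t$. Put $V^t=\sum_iv_i^t$ and $E=Hn\beta$. Let $t_j$ be the last refresh of level $j$ up to time $t$. Then $t_J\le\dots\le t_{j_0}\le t$, and the weights are constant on $[t_J,t]$. Hence

$$\|v_i^t-v_i^{t_j}\|\le2^j\beta=r_j.\tag{7}$$

Each $i\in S_j$ has $s_{A_j}(v_i^{t_j})\le1$. For $j=J$, this holds because of the division in step 1. Together with (7) and $A_j\succeq r_j^2I$, this gives

$$s_{A_j}(v_i^t)\le2\qquad\text{for all } i\in S_j.\tag{8}$$

**Step 1) Bound the tracking error.** The sets $S_{j_0}$ and $S_{j+1}\setminus S_j$, for $j_0\le j<J$, partition the clients.

The noise in $G_j$ contributes at most $\frac{q_{j+1}}\Gamma\|\theta\|_{A_{j+1}}$ in direction $\theta$. The set $S_{j+1}\setminus S_j$ has at most $q_j$ members. By (7), their sum has moved by at most $q_jr_j=n\beta$ since it was measured.

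The noise in the last reset of $G$ contributes at most $\frac{q_{j_0}}\Gamma\|\theta\|_{A_{j_0}}$. The increments telescope. There are fewer than $2^{j_0}$ of them, so their accumulated noise has norm at most $n\beta$. Altogether,

$$|\langle\hat g-V^t,\theta\rangle|\le\psi(\theta)+E\|\theta\|\qquad\text{for all }\theta.\tag{9}$$

**Step 2) Bound the payments.** By (8) and $R\ge16$, the tail query at level $j$ costs each participant at most $4\Gamma^2\mu^2/q_{j+1}^2\le m^2/q_j^2$. It has at most $q_j$ participants. Including Cover, one refresh of level $j$ therefore adds at most $2m^2/q_j^2$ to any meter, and at most $2m^2/q_j$ to the sum of the meters.

Call the $2^J$ iterations that begin with a refresh of level $J$ an *epoch*. Level $j$ is refreshed at most $2^{J-j}$ times per epoch, and $q_j=2^{J-j}q_J$. By (5), in one epoch any meter grows by at most

$$\sum_{j}2^{J-j}\,\frac{2m^2}{q_j^2}\le\frac{4m^2}{q_J^2}\le\frac14,$$

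and the sum of the meters grows by at most

$$\sum_j2^{J-j}\,\frac{2m^2}{q_j}\le\frac{2Hm^2}{q_J}\le\frac{Hq_J}8.\tag{10}$$

A client whose meter exceeds $1/4$ at the start of an epoch has $v_i=0$ from then on and pays nothing more. So no meter exceeds $1/2$.

It remains to count the payments in step 3. There are at most $1+Kq_{j_0}/n$ resets, each costing at most $m^2/q_{j_0}^2$. By (5), they cost at most $1/16+1/8$ in total. Each increment costs at most $\mu^2/(nq_{j_0})$, so all increments cost at most $1/8$. Every client thus pays less than 1.

**Step 3) Count the changed weights.** There are at most $1+Kq_J/n$ epochs. By (10), the number of clients set to zero is at most $Hq_J/2$ times the number of epochs. By Lemma 2, at most $q_J$ clients are scaled down in each epoch. Since $H\ge2$, the number of clients whose weight ever differs from 1 is at most

$$k_0:=Hq_J\,(1+Kq_J/n)\le H\,(8m+64Km^2/n).$$

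Together with (5), this gives

$$k_0+4q_{j_0}\le k.\tag{11}$$

**Step 4) Show that the method stops.** Suppose that it does not stop at iteration $t$. Then (9) gives $\langle V^t,\theta^t\rangle>E$. The function $\sum_iw_i^tf_i$ is $nL$-smooth, so

$$\sum_iw_i^t\big(f_i(x^t)-f_i(x^{t+1})\big)>\gamma E-\frac{nL\gamma^2}2\ge\frac{\gamma E}2.$$

If this happens for every $t<K$, the sum over $t$ exceeds $K\gamma E/2=n\Delta$.

On the other hand, the weights are non-increasing and lie in $[0,1]$. With $w_i^K:=0$, summation by parts gives

$$\sum_{t<K}w_i^t\big(f_i(x^t)-f_i(x^{t+1})\big)=\sum_{t<K}(w_i^t-w_i^{t+1})\big(f_i(x^0)-f_i(x^{t+1})\big).$$

The right side is at most $\max_{0\le t\le K}(f_i(x^0)-f_i(x^t))$. For all but $k_0\le k$ clients, it equals $f_i(x^0)-f_i(x^K)$. The total is therefore at most $n\Delta_k\le n\Delta$, a contradiction.

**Step 5) Turn the noise into weights.** Let the method stop at time $t$. The stopping rule and (9) give

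$$\langle V^t,\theta\rangle\le2\psi(\theta)+3E\|\theta\|\qquad\text{for all }\theta.\tag{12}$$

For each level $j$, Lemma 2 provides coefficients $b_{j,i}\ge0$ such that

$$b_{j,i}\le\frac\tau{2H},\qquad\sum_ib_{j,i}\le q_j,\qquad\frac{q_j}\Gamma\|\theta\|_{A_j}\le\sum_ib_{j,i}|\langle v_i^{t_j},\theta\rangle|+n\beta\|\theta\|.$$

For $j<J$ this is immediate. For $j=J$, Cover saw the vectors before the division in step 1, so we multiply each $b_i$ by the divisor $\max\{1,s_{A_J}(v_i)\}$ of client $i$. The product is still at most $\tau/(2H)$. At most $q_J$ coefficients change, so their sum stays at most $q_J$.

By (7), replacing $v_i^{t_j}$ with $v_i^t$ costs at most a further $n\beta\|\theta\|$ per level. Put $\bar b_i=\sum_jb_{j,i}$, so that $\bar b_i\le\tau/2$ and $\sum_i\bar b_i\le2q_{j_0}$. Then (12) becomes

$$\langle V^t,\theta\rangle\le\sum_i2\bar b_i|\langle v_i^t,\theta\rangle|+7E\|\theta\|\qquad\text{for all }\theta.\tag{13}$$

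The right side is the support function of the compact convex set

$$\Big\{\sum_ic_iv_i^t+e:\ |c_i|\le2\bar b_i,\ \|e\|\le7E\Big\}.$$

Hence $V^t$ lies in this set. For the corresponding coefficients $c_i$, define $w_i=w_i^t(1-c_i)\in[0,1+\tau]$. By (11), $\|w-\mathbf 1\|_1\le k_0+4q_{j_0}\le k$. Finally,

$$\Big\|\frac1n\sum_iw_i\nabla f_i(\hat x)\Big\|\le\frac{7E}n=7\sqrt{\frac{2HL\Delta}K}\le10\sqrt{\frac{HL\Delta}K}.\qquad∎$$

## F Proofs of Corollaries 1 and 2

**Corollary 1.** We have $\eta n^2/(400Hm^2)\ge n/m\ge1$, so $K\ge\eta n^2/(800Hm^2)$. Also $k\le\lceil\eta n/4+\eta n/4\rceil\le\eta n$. Substituting into Theorem 1 gives the bound. ∎

**Corollary 2.** Apply Corollary 1 with $\eta/2$ in place of $\eta$, and put $u=w/(1+\tau)\in[0,1]^n$. Then

$$\sum_iu_i\ge n\,\frac{1-\eta/2}{1+\eta/2}\ge(1-\eta)n.$$

Consider the polytope of all $u'\in[0,1]^n$ with $\sum_iu_i'=\sum_iu_i$ and $\sum_iu_i'\nabla f_i(\hat x)=\sum_iu_i\nabla f_i(\hat x)$. It has a vertex with at most $d+1$ fractional coordinates. Let $S$ be the support of this vertex. Then $|S|\ge(1-\eta)n$.

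In the local model $m^2\ge n$, so $K\le n$. By (6), every gradient at $\hat x$ has norm at most $2\sqrt{2nL\Delta}$. Rounding the fractional coordinates up to 1 therefore changes the average gradient by at most $2(d+1)\sqrt{2L\Delta/n}$. This is dominated by the bound of Corollary 1. ∎

## G Proofs of Theorem 2 and Corollary 3

**Theorem 2.** Apply Lemma 2 in dimension one, with $\tau=1$, to the numbers $\|v_i\|$. Its proof is unchanged by the larger values of $R$ and $\chi$. For the resulting multiple of the identity, items 1 and 3 hold as stated. Item 2 holds with $\|v_i\|\,\|\theta\|$ in place of $|\langle v_i,\theta\rangle|$.

Steps 1–4 of Appendix E do not use item 2, so they are unchanged. Step 5 now gives, in place of (13),

$$\|V^t\|\le\sum_i2\bar b_iw_i^t\|\nabla f_i(\hat x)\|+7E.$$

Since $n\nabla f(\hat x)=V^t+\sum_i(1-w_i^t)\nabla f_i(\hat x)$, we obtain

$$n\|\nabla f(\hat x)\|\le7E+\sum_i\big(1-w_i^t+2\bar b_iw_i^t\big)\|\nabla f_i(\hat x)\|.$$

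The coefficients lie in $[0,1]$, and by (11) they sum to at most $k\le\eta n$. So the last sum is at most $\mathrm{top}_{\eta n}\|\nabla f_i(\hat x)\|$. The term $7E/n$ is bounded as in Corollary 1. ∎

**Corollary 3.** Write $T=\frac1n\mathrm{top}_{\eta n}\|\nabla f_i(\hat x)\|$.

For item 1, we have $K\le n/m$. Smoothness, (3) and the Cauchy–Schwarz inequality give

$$T\le\sqrt{2\eta L\Delta}+\eta K\beta\le\sqrt{2\eta L\Delta}+\eta\sqrt{KL\Delta}=\tilde O(\sqrt{L\Delta\rho}).$$

The first term of Theorem 2 is of the same order, since $\eta\ge\rho$.

For item 2, $T\le\eta\|\nabla f(\hat x)\|+\eta\zeta$. For item 3, the Cauchy–Schwarz inequality gives $T\le\sqrt\eta\,B\|\nabla f(\hat x)\|=\|\nabla f(\hat x)\|/2$. In both cases, move the gradient term to the left side of Theorem 2 and substitute $\eta$. ∎
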